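# How Much Can an Energy Improve a Generator? Approximation Rates for Generalized Energy Based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Generalized Energy Based Model (GEBM) reweights the samples of a generator by an energy. We determine how far this can reduce the worst-case Wasserstein error of ReLU networks with $W$ unrestricted real parameters and Gaussian latent noise of any dimension. The targets are $\alpha$-Hölder densities, bounded below, on a $d$-dimensional cube in $\mathbb R^{d+1}$, with $d\ge2$ and $0<\alpha\le1$.

Let $s=(1+\alpha)/d$ and fix a sufficiently large depth. Plain generators have error of order $(W\log W)^{-s}$, and polynomially bounded importance weights do not change this order. One nat of Kullback–Leibler divergence between the GEBM and its base improves the order to $W^{-(1+\alpha)/(d-\alpha)}$. Without constraints, a linear energy achieves $W^{-2s}$, and no GEBM of any depth does better by more than a logarithmic factor. Finally, the KALE training criterion with uniformly Lipschitz energies forfeits this gain: in the worst case, its solutions are at most a constant factor better than the best plain generator.

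## 1 Introduction

A generative adversarial network (GAN) trains two networks and samples from only one of them. Arbel, Zhou and Gretton (2021) proposed to keep both. In their GEBM, the generator defines a *base* distribution, and the second network is an *energy* that redistributes the mass of the base. They prove that an optimal energy does not increase the Kullback–Leibler (KL) divergence from the data when this divergence is finite, and they argue that a GEBM should outperform a GAN of equal complexity. In an experiment (their Appendix G.4), a small GEBM beats much larger generators.

These results leave the size of the advantage open. An energy might save a constant factor in the number of parameters, or it might change the rate of approximation. Its contribution might also depend on how strongly it reweights the base, and on whether the training criterion favors the bases that benefit from reweighting.

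We answer these questions for Hölder densities on a cube of codimension one. We give upper and lower bounds in terms of four resources: the number of parameters, the depth, the largest importance weight, and the KL divergence from the base. For depths between a constant and $\sqrt W$, the bounds match up to constants, except for a logarithm where the gain saturates. They show that an energy substitutes for depth: importance weights of size $M$ are worth about $\log M/\log W$ layers.

The results concern representation. Our constructions use high-precision weights and a growing latent dimension, and we do not claim that gradient descent finds them or that Langevin dynamics samples them quickly.

Section 2 defines the models and states the rates. Section 3 describes the constructions. Section 4 gives the lower bounds and their consequence for training. Section 5 discusses related work, and the appendices contain the proofs.

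## 2 GEBMs of bounded size

A **network** is a feedforward ReLU network with affine outputs, in which skip connections are allowed and every non-input node has a bias. Its *size* is its number of weights and biases, which are arbitrary reals. Its *depth* is its number of hidden layers.

A **GEBM** consists of networks $G:\mathbb R^q\to\mathbb R^{d+1}$ and $E:\mathbb R^{d+1}\to\mathbb R$, where $q$ is arbitrary. Its base $\mathbb G$ is the law of $G(Z)$ for $Z\sim\mathcal N(0,I_q)$, and its distribution is
$$
\mathbb Q(dx)=e^{-E(x)-A}\,\mathbb G(dx),\qquad A=\log\int e^{-E}\,d\mathbb G .
$$
We write $\mathcal Q(W,D,M,\kappa)$ for the GEBMs of total size at most $W$ and total depth at most $D$ that satisfy
$$
d\mathbb Q/d\mathbb G\le M,\qquad \mathrm{KL}(\mathbb Q\|\mathbb G)\le\kappa .
$$
Here $M\in[1,\infty]$ and $\kappa\in[0,\infty]$. The first constraint bounds the cost of rejection sampling from the base. The second is controlled by the training loss (Section 4.2). Taking $M=1$ or $\kappa=0$ gives **plain generators**.

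The **targets** form the class $\mathcal P$ of distributions on $[0,1]^d\times\{0\}$ whose density on the cube satisfies
$$
\rho\ge\tfrac12,\qquad |\rho(x)-\rho(y)|\le|x-y|^\alpha .
$$
Throughout, $d\ge2$, $\alpha\in(0,1]$ and $s=(1+\alpha)/d$. The positive constants $c,C$ depend only on $d$ and $\alpha$ and may change from line to line. With $\mathcal W_1$ the Wasserstein-1 distance, define
$$
\mathrm{err}(W,D,M,\kappa)=\sup_{\mathbb P\in\mathcal P}\ \inf_{\mathbb Q\in\mathcal Q(W,D,M,\kappa)}\mathcal W_1(\mathbb P,\mathbb Q).
$$

**Theorem 1.** *Let*
$$
N=WD\log W+\min\Big\{W\log M,\ (W\kappa)^{d/(d-\alpha)},\ W^2\Big\},
$$
*and let $N^+$ be the same expression with $W^2\log W$ in place of $W^2$. For all $W\ge2$ and $D\ge1$,*
$$
\mathrm{err}(W,D,M,\kappa)\ge c\,(N^+)^{-s}.
$$
*If $C\le D\le\sqrt W$, then $\mathrm{err}(W,D,M,\kappa)\le C N^{-s}$, and a linear energy suffices.*

The proof is in Appendix A.1. At a fixed, sufficiently large depth, the theorem gives the following orders.

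| Constraint on the reweighting | Worst-case error |
|---|---|
| Plain generator | $(W\log W)^{-s}$ |
| $M$ polynomial in $W$ | $(W\log W)^{-s}$ |
| $\log M=W^\gamma$, $0<\gamma\le1$ | $W^{-(1+\gamma)s}$ |
| $\kappa=1$ | $W^{-(1+\alpha)/(d-\alpha)}$ |
| Unconstrained | between $(W^2\log W)^{-s}$ and $W^{-2s}$ |

**Compared to GANs.** For Lipschitz densities on a square, one nat of reweighting improves the error from $1/(W\log W)$ to $1/W^2$. A plain generator of size $W$ needs depth at least $cW/\log W$ to match this. The exponent improves even when $\kappa=W^{-\gamma}$ with $0<\gamma<\alpha/d$, although the GEBM then approaches its own base in total variation.

## 3 What an energy can achieve

One real weight can store $k$ bits, but reading them normally takes many layers. A GEBM can read them at constant depth. The generator guesses the bits using its latent noise and subtracts the guess from the stored weight. It writes the discrepancy in the direction normal to the data, and the energy removes the wrong guesses.

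This requires importance weights of about $2^k$. The cost in KL can be far below $k$, because the fine details of a Hölder density carry little mass, and only that mass needs long guesses.

**Proposition 2.** *Let $n=2^{md}$ for an integer $m\ge C$, and let $k\le\sqrt n$ be a power of two. Every $\mathbb P\in\mathcal P$ is within $\mathcal W_1$-distance $Cn^{-s}$ of a model of each of the following kinds.*

*(a) For any integer $a\ge1$, a plain generator of size at most $C(n/k+k+\lceil k/a\rceil a2^a)$ and depth at most $C\lceil k/a\rceil$.*

*(b) A GEBM with linear energy, size at most $C(n/k+k)$ and depth at most $C$, such that*
$$
d\mathbb Q/d\mathbb G\le2^k,\qquad \mathrm{KL}(\mathbb Q\|\mathbb G)\le Ckn^{-\alpha/d}.
$$

*(c) A GEBM with energy $E(x)=x_{d+1}$, size at most $C(n/k+k)$ and depth at most $C$.*

*(d) A GEBM with a one-hidden-layer generator, energy $\beta|x_{d+1}|$ for some $\beta>0$, and size at most $C(n/k+k\log n)$.*

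We prove this in Appendix B. Taking $k\asymp W/\log W$ in (d), one hidden layer and a two-neuron energy reach error $C(W^2/\log W)^{-s}$. By Theorem 1, this is polynomially better than the worst-case error of plain generators of any fixed depth.

## 4 What an energy cannot achieve

### 4.1 Limits of the model

**Proposition 3.** *Let $W\ge2$, $D\ge1$ and $n=2^{md}$. If every $\mathbb P\in\mathcal P$ is within $\mathcal W_1$-distance $cn^{-s}$ of a member of $\mathcal Q(W,D,M,\kappa)$, then*
$$
n\le C\,(WD\log W+W\log M),\tag{1}
$$
$$
n\le C\,\big(WD\log W+(W\kappa)^{d/(d-\alpha)}\big),\tag{2}
$$
$$
n\le C\,W^2\log W.\tag{3}
$$

For (1) and (2), we describe a GEBM by the values of its networks on a fixed latent sample. Call a *test* a comparison $f(z)>t$, where $z$ and $t$ are fixed and $f$ is either $E\circ G$ or a coordinate of $G$.

The number of tests that we need exceeds $M$. The usual layerwise count would then give a term $WD\log M$, which is too large. The next proposition separates the depth from the number of tests.

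**Proposition 4.** *Fix a GEBM architecture of size at most $W$ and depth at most $D$, where $W\ge2$ and $D\ge1$. As its parameters vary, $T$ tests have at most $T^W\,W^{CWD}$ joint outcomes.*

Without constraints, the energy can concentrate on latent regions that any fixed sample misses. For (3), we therefore use a quadrature rule that moves with the parameters. Both propositions are proved in Appendix C.

### 4.2 Limits of training by KALE

Given a family $\mathcal E$ of energies, Arbel et al. choose the energy to maximize the generalized likelihood
$$
\mathcal L_{\mathbb P,\mathbb G}(E)=-\int E\,d\mathbb P-\log\int e^{-E}d\mathbb G ,
$$
and the base to minimize $\mathrm{KALE}(\mathbb P\|\mathbb G)=\sup_{E\in\mathcal E}\mathcal L_{\mathbb P,\mathbb G}(E)$. If $\mathcal E$ is closed under shrinking, an optimal energy satisfies $\mathrm{KL}(\mathbb Q\|\mathbb G)\le\mathrm{KALE}(\mathbb P\|\mathbb G)$. Learning the base thus drives down a resource that the gain in Theorem 1 requires.

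**Theorem 5.** *Let $C\le D\le\sqrt W$, $1\le L\le W^{1/d}$ and $\delta=(WD\log W)^{-s}$. Let $\mathcal G$ consist of all generators of size at most $W$ and depth at most $D$. Let $\mathcal E$ be a family of $L$-Lipschitz networks with the same bounds, closed under multiplication by scalars in $[0,1]$.*

*For each $\mathbb P\in\mathcal P$, let $\mathbb Q_{\mathbb P}$ be a GEBM whose base minimizes KALE over $\mathcal G$ to within $L\delta$, and whose energy maximizes the generalized likelihood over $\mathcal E$. Then*
$$
\sup_{\mathbb P\in\mathcal P}\mathcal W_1(\mathbb P,\mathbb Q_{\mathbb P})\ge c\,\delta .
$$
*If $\mathcal E$ contains $x\mapsto x_{d+1}$, then for every $\mathbb P\in\mathcal P$, some pair in $\mathcal G\times\mathcal E$ has error at most $CW^{-2s}$.*

The proof is in Appendix A.2. Plain generators already achieve error $C\delta$. So even with infinite data and global optimization, this criterion improves on their worst-case error by at most a constant factor. This is consistent with the gains that Arbel et al. observe on particular datasets.

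## 5 Related work

**Reweighted generators.** Azadi et al. (2019) correct a generator by rejection sampling, while Che et al. (2020) and Xiao et al. (2020) sample from an energy in latent space. These works, like Arbel et al. (2021), focus on algorithms. We know of no earlier approximation rates that account for the strength of the reweighting.

**Approximation by generators.** Bailey and Telgarsky (2018) obtain lower bounds by counting affine pieces when the latent dimension is below the target dimension. Perekrestenko et al. (2020) generate histograms from scalar noise. Yang et al. (2022) achieve error $O(W^{-1/d})$ for general distributions under moment conditions. The preprint arXiv:2612.36284 proves a lower bound for a fixed noise source by separating a packing with a common list of comparisons, an argument it credits to Pollard. Our proof of (1) starts from an importance-weighted version of this idea. None of these bounds involves an energy.

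**Bit extraction and counting.** For function approximation, Yarotsky (2018) and Yarotsky and Zhevnerchuk (2020) showed that very deep networks double the approximation exponent. Our term $WD\log W$ is the analogue of the VC-dimension bound of Bartlett et al. (2019), and Proposition 2(a) adapts their bit extraction and the prefix sums of Shen et al. (2022). The new part of Theorem 1 is the minimum of three terms, which shows that an energy produces the doubling at constant depth and identifies its cost. Our counting follows the connected-components method of Warren (1968) and Karpinski and Macintyre (1997).

## A Proofs of the theorems

### A.1 Proof of Theorem 1

Together, (1)–(3) imply $n\le CN^+$. The lower bound follows by applying Proposition 3 to the smallest $n=2^{md}$ that exceeds this value.

For the upper bound, the hypothesis allows us to assume that $D$ and $W$ are large. Given $k$, let $n$ be the largest number of the form $2^{md}$ below $c_1Wk$. Fix $c_1$ small enough that the term $Cn/k$ in Proposition 2 is at most $W/2$. If $k\le c_2W$ with $c_2$ small enough, then also $k\le\sqrt n$ and $Ck\le W/4$.

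First take $a=\lceil\frac14\log_2W\rceil$, and let $k$ be the largest power of two below $c_2aD$. The generator of Proposition 2(a) has depth at most $D$. Its remaining size term is $O(W^{3/4}\log W)$, so its size is at most $W$. Its error is at most $C(WD\log W)^{-s}$.

Let $N_1$ be the minimum in the definition of $N$. It remains to treat the case $N_1>WD\log W$. Let $k$ be the largest power of two below $c_2N_1/W$, and use Proposition 2(b). For small $c_2$ we have $k\le c_2W$ and $2^k\le M$. Moreover,
$$
\mathrm{KL}(\mathbb Q\|\mathbb G)\le C\,\frac{(Wk)^{1-\alpha/d}}{W}\le Cc_2^{1-\alpha/d}\kappa\le\kappa .
$$
The error is at most $CN_1^{-s}$. ∎

### A.2 Proof of Theorem 5

We show that every $\mathbb Q_{\mathbb P}$ is close to its base in KL, and then apply Theorem 1.

As noted by Arbel et al., Jensen's inequality gives $\mathrm{KALE}(\mathbb P\|\mathbb G)\le L\,\mathcal W_1(\mathbb P,\mathbb G)$. By the upper bound for plain generators, the chosen base therefore has $\mathrm{KALE}(\mathbb P\|\mathbb G)\le CL\delta$.

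Let $E$ be the chosen energy. Since $E\circ G$ is Lipschitz and the noise is Gaussian, $t\mapsto\mathcal L_{\mathbb P,\mathbb G}(tE)$ is differentiable. It attains its maximum over $[0,1]$ at $t=1$, so its derivative there satisfies $\int E\,d\mathbb Q_{\mathbb P}-\int E\,d\mathbb P\ge0$. Hence
$$
\mathrm{KL}(\mathbb Q_{\mathbb P}\|\mathbb G)=-\int E\,d\mathbb Q_{\mathbb P}-A\le\mathcal L_{\mathbb P,\mathbb G}(E)\le CL\delta\le CW^{-\alpha/d}=:\kappa .
$$
Thus $\mathbb Q_{\mathbb P}\in\mathcal Q(2W,2D,\infty,\kappa)$, and $(W\kappa)^{d/(d-\alpha)}\le CW$. The lower bound of Theorem 1 gives the first claim. The second is Proposition 2(c) with $k\asymp W$ and $n\asymp W^2$, chosen as in A.1. ∎

## B Proof of Proposition 2

A *cell of level $l$* is a dyadic subcube of side $2^{-l}$. Cells are numbered lexicographically, starting from zero. Lemma 6 below approximates $\mathbb P$, with error $Cn^{-s}$, by a mixture $\sum_{l=l_0}^m\lambda_l\mathbb P_l$ of histograms. For (a)–(c), we build a sampler for this mixture.

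**Blocks.** Let $l>l_0$. By Lemma 6, each cell mass of $\mathbb P_l$ is a positive multiple of $1/(b2^{ld})$, where $b$ is a constant power of two. The cell number of a sample is therefore distributed as $\pi_l(u)$, where $u$ is uniform on $\{0,\dots,b2^{ld}-1\}$ and $\pi_l$ has increments in $\{0,1\}$.

Let $k_l$ be the largest power of two not exceeding $\max\{1,k2^{-3d(m-l)/4}\}$. Since $k\le\sqrt n$, we have $k_l\le2^{ld}$. Split the range of $u$ into blocks of length $k_l$. For a block starting at $u_0$, store $\pi_l(u_0)$ and the word
$$
w=\sum_{j=1}^{k_l-1}c_j2^{-j},\qquad c_j=\pi_l(u_0+j)-\pi_l(u_0+j-1).
$$
At level $l_0$, treat each cell as a block of length $k_{l_0}=1$, with its own probability. Summing geometric series, and using $3d/4>\alpha$ for the last bound, gives
$$
\#\{\text{blocks}\}\le\frac{Cn}{k},\qquad \sum_lk_l\le C(m+k),\qquad \sum_l\lambda_l(k_l-1)\le Ckn^{-\alpha/d}.\tag{4}
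$$

**Gates.** We use nonnegative variables with finitely many values, each stored in one ReLU unit. The following gates have constant depth.

- A *source* draws a random variable with $t$ values and outputs a bounded number of functions of it. These are step functions of a fresh latent coordinate. Replacing steps by steep ramps gives size $O(t)$.
- A *table* evaluates a function of one variable that is constant on each of $t$ intervals. As the variable has finitely many values, linear interpolation computes it exactly with size $O(t)$.
- A *switch* multiplies $v\in[0,V]$ by a bit $f$, using $(v-V(1-f))_+$.

As the ramps become steeper, with the rest of the network fixed, the outputs remain uniformly bounded. They agree with the ideal outputs outside a set of vanishing probability. The normalizer, the KL divergence and the Wasserstein error therefore converge, so we may calculate with ideal sources.

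**The sampler.** It has four steps.

1. Draw a block with its probability under the mixture, obtaining $l$, $k_l$, $\pi_l(u_0)$ and $w$.
2. Draw $J$ uniformly from $\{0,\dots,k_l-1\}$, using one source and one switch per level.
3. Compute $S=\sum_{j\le J}c_j$. The cell number is $\pi_l(u_0)+S$.
4. Compute the vector $v$ of the $d$ digits of this number in base $2^l$. Output $X=2^{-l}(v+\xi)$, where each coordinate of $\xi\in[0,1)^d$ consists of $2m$ fair bits.

For each level, step 4 uses $d$ successive tables with $2^l$ intervals, and switches select the active level. The discretization of $\xi$ adds an error of at most $C2^{-2m}\le Cn^{-s}$. By (4) and $m\le2^m\le\sqrt n\le n/k+k$, steps 1, 2 and 4 have size $C(n/k+k)$ and depth $C$. It remains to implement step 3.

**Part (a).** Use rounds $i=0,\dots,\lceil k/a\rceil-1$. In round $i$, a table computes $y=\lfloor2^aw\rfloor$, and we replace $w$ by $2^aw-y$. We also compute $t=\min\{a,(J-ai)_+\}$. A second table, applied to $y+2^at$, returns the number of ones among the first $t$ of the $a$ bits of $y$. We add this number to $S$. Each round has constant depth and size $O(a2^a)$. The generator outputs $(X,0)$.

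**Part (b).** Draw fair bits $g_1,\dots,g_{k-1}$ and compute
$$
S=\sum_{j\le J}g_j,\qquad H=(k-k_l)\log2+\Lambda\Big|w-\sum_{j<k_l}g_j2^{-j}\Big|.
$$
This takes size $O(k)$ and constant depth, because $g_j\mathbf 1[j\le J]=(g_j-(j-J)_+)_+$. Store $H$ in a ReLU unit, so that $H\ge0$ also on the ramps. Set $G=(X,H/\beta)$ and $E(x)=\beta x_{d+1}$.

Let $\Lambda\to\infty$, so that wrong guesses receive vanishing weight. Given the block and $J$, the guess is right with probability $2^{1-k_l}$, and it then has weight $2^{k_l-k}$. The product is always $2^{1-k}$. Hence the reweighted law of $X$ tends to that of the intended sampler, and $e^A\to2^{1-k}$.

For large $\Lambda$ we thus have $d\mathbb Q/d\mathbb G\le e^{-A}\le2^k$. Moreover,
$$
\mathrm{KL}(\mathbb Q\|\mathbb G)=-\mathbb E_{\mathbb Q}H-A\ \longrightarrow\ \log2\sum_l\lambda_l(k_l-1),
$$
which is bounded in (4). Finally, choose $\beta$ large enough that the last output coordinate is at most $n^{-s}$.

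**Part (c).** Use the same construction with $\beta=1$ and $H=\Lambda|w-\sum_{j<k}g_j2^{-j}|$. Now $H=0$ with probability $2^{1-k}$ in every block. As $\Lambda\to\infty$, the law of $X$ has the same limit as before, and $\mathbb E_{\mathbb Q}H\to0$.

**Part (d).** Here we use only level $m$. Let $\bar\rho_p\in[\frac12,1+\sqrt d]$ be the mean of $\rho$ on cell $p$. For an integer $t\le 2m+C$, choose $t$-bit integers $a_p$ with
$$
\big|2^{-2m}a_p-\log\big((1+\sqrt d)/\bar\rho_p\big)\big|\le2^{-2m}.
$$
Put $w_I=\sum_{J<k}a_{kI+J}2^{tJ}$. Draw the following independent uniform sources:

- $2m$ bits for each coordinate of a point $X\in[0,1)^d$;
- indices $I\in\{0,\dots,n/k-1\}$ and $J\in\{0,\dots,k-1\}$;
- pairs $(f_j,g_j)\in\{0,1\}^2$ for $0\le j<kt$.

The cell number $p$ of $X$ is linear in its bits. Define
$$
\Delta_1=p-kI-J,\qquad \Delta_2=w_I-\sum_jg_j2^j,\qquad \Delta_3=(2^t-1)2^{tJ}-\sum_jf_j2^j,
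$$
$$
H=2^{-2m}\sum_jf_jg_j2^{\,j\bmod t}+\Lambda\Delta_1+\Lambda^2\Delta_2+\Lambda^3\Delta_3 .
$$
Both $X$ and $H$ are sums of functions of single sources. So $G=(X,H/\beta)$ has one hidden layer and size $C(n/k+kt)$.

For each $X$, exactly one value of the other sources makes all three $\Delta_i$ vanish, and then $H=2^{-2m}a_p$. For every other value, $|H|\to\infty$ as $\Lambda\to\infty$. Under the energy $\beta|x_{d+1}|$, the limiting law of $X$ is therefore within $C2^{-2m}$ of the histogram with heights $\bar\rho_p$. That histogram is within $Cn^{-s}$ of $\mathbb P$. Taking $\Lambda$ and then $\beta$ large concludes the proof. ∎

**Lemma 6.** *There are an integer $l_0$ and a power of two $b$, depending only on $d,\alpha$, with the following property. For $m>l_0$, every $\mathbb P\in\mathcal P$ is within $\mathcal W_1$-distance $C2^{-m(1+\alpha)}$ of a mixture $\sum_{l=l_0}^m\lambda_l\mathbb P_l$, where $\mathbb P_l$ is a histogram of level $l$. For $l>l_0$, we have $\lambda_l\le b2^{-l\alpha}$, and the cell masses of $\mathbb P_l$ are positive multiples of $1/(b2^{ld})$.*

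*Proof.* Let $\epsilon_l=2^{-\lceil l\alpha\rceil}$. Round the cumulative level-$l$ cell masses of $\mathbb P$ down to multiples of $\epsilon_l2^{-ld}$. This gives a histogram density $\rho_l$ with values in $\epsilon_l\mathbb Z$ and $\|\rho_l-\rho\|_\infty\le C\epsilon_l$.

Averaging $\rho$ over cells moves mass at most $C2^{-l\alpha}$ by a distance at most $C2^{-l}$. Rounding then moves mass at most $\epsilon_l2^{-ld}$ between each pair of consecutive cells. The path through the cell centers has length at most $2d\,2^{l(d-1)}$. So $\rho_l$ is within $C2^{-l(1+\alpha)}$ of $\rho$ in $\mathcal W_1$.

Since $\epsilon_{l-1}/\epsilon_l\in\{1,2\}$, the difference $\rho_l-\rho_{l-1}$ takes values in $\epsilon_l\mathbb Z$. It has mean zero, and its absolute value is less than $b\epsilon_l$ for a constant power of two $b$. For $l>l_0$, set $\lambda_l=b\epsilon_l$ and give $\mathbb P_l$ the density $1+(\rho_l-\rho_{l-1})/\lambda_l$. Subtracting these components from $\rho_m$ leaves $\rho_{l_0}-\sum_{l>l_0}\lambda_l$. As $\rho\ge\frac12$, this is positive for a large constant $l_0$, and it defines $\lambda_{l_0}\mathbb P_{l_0}$. ∎

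## C Counting GEBMs

We use two published bounds for functions of $\theta\in\mathbb R^p$.

**(F1)** Any $T$ polynomials of degree at most $\Delta$ realize at most $(CT\Delta)^p$ sign vectors in $\{-,0,+\}^T$ (Warren, 1968; Pollack and Roy, 1993).

**(F2)** Let $b_1,\dots,b_t$ be polynomials of degree at most $\Delta$, with $t\ge0$. The common zero set of any polynomials of degree at most $\Delta$ in $(\theta,e^{b_1(\theta)},\dots,e^{b_t(\theta)})$ has at most $2^{t^2+1}(4p\Delta)^{p+t}$ connected components (Khovanskii, 1991; see Gabrielov and Vorobjov, 2004, Section 3).

After unused latent coordinates are removed, $q\le W$ and there are at most $W^{CW}$ architectures of size at most $W$.

### C.1 Proof of Proposition 3

**A packing.** Let $h=2^{-m}$. Fix a nonzero Lipschitz function $\psi:\mathbb R^d\to[-1,1]$ with integral zero that vanishes outside $(0,1)^d$. Let $\varphi_1,\dots,\varphi_n$ be its copies rescaled to the cells of level $m$, viewed as functions of the first $d$ coordinates. The map $\varphi=(\varphi_j)$ into $\ell_1^n$ has norm at most one and Lipschitz constant at most $C/h$. Write $v(\mathbb Q)=\int\varphi\,d\mathbb Q$.

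For $\omega\in\{\pm1\}^n$ and a small constant $c_0$, the density $1+c_0h^\alpha\sum_j\omega_j\varphi_j$ defines $\mathbb P_\omega\in\mathcal P$. It satisfies
$$
v(\mathbb P_\omega)=\epsilon\omega/n,\qquad \epsilon=c_0\|\psi\|_2^2h^\alpha .
$$
If the constant in the hypothesis is small enough, there are GEBMs $\mathbb Q_\omega$ with $\|v(\mathbb Q_\omega)-\epsilon\omega/n\|_1\le\epsilon/8$.

If $\|v(\mathbb Q_\omega)-v(\mathbb Q_{\omega'})\|_1\le\epsilon/4$, then $\omega$ and $\omega'$ differ in at most $n/4$ places. A Hamming ball of this radius has at most $2^ne^{-n/8}$ points. We obtain the following fact.

$(\ast)$ If at least half of the $\omega$ are divided into classes on which $v(\mathbb Q_\omega)$ has diameter at most $\epsilon/4$, then there are at least $\frac12e^{n/8}$ classes.

Below, $\zeta$ is a sufficiently small constant multiple of $\epsilon$.

**Proof of (1).** Absorb $A$ into the output bias of the energy, so that $r=d\mathbb Q/d\mathbb G=e^{-E}$. We use only that each $\mathbb Q=\mathbb Q_\omega$ satisfies
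$$
\mathbb Q(r>M)\le\zeta.\tag{5}
$$
Let $\bar r=\min(r,M)$. Draw $S=\lceil nM/\zeta^2\rceil$ independent standard Gaussians $Z_i\in\mathbb R^W$, of which each generator reads the first $q$ coordinates. Put
$$
\hat v=\frac1S\sum_{i=1}^S\bar r(G(Z_i))\,\varphi(G(Z_i)).
$$
By (5), $\|\mathbb E\hat v-v(\mathbb Q)\|_1\le\zeta$. Since $\int\bar r^2d\mathbb G\le M$, Cauchy–Schwarz gives
$$
\mathbb E\|\hat v-\mathbb E\hat v\|_1\le\sqrt{nM/S}\le\zeta .
$$
By Markov's inequality and averaging, one fixed sample satisfies $\|\hat v-v(\mathbb Q_\omega)\|_1\le3\zeta$ for at least half of the $\omega$.

At each sample point, test the first $d$ coordinates of $G$ against a grid of mesh $c\zeta h/M$ in $[0,1]$, including its endpoints. Also test $E\circ G$ against $-\log(j\zeta)$ for $1\le j\le\lceil M/\zeta\rceil$. The outcomes determine $\varphi(G(Z_i))$ to within $\zeta/M$ and $\bar r(G(Z_i))$ to within $\zeta$. Two retained models with the same outcomes thus have values of $v$ within $8\zeta\le\epsilon/4$ of each other.

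There are at most $(CnM)^C$ tests. Summing Proposition 4 over architectures and using $(\ast)$ gives
$$
n\le C\,(WD\log W+W\log M+W\log n).
$$
The last term can be dropped, because $n\le CW\log n$ implies $n\le C'W\log W$. This proves (1).

**Proof of (2).** The function $r\log r-r+1$ is nonnegative. So for $t>1$,
$$
\kappa\ge\int(r\log r-r+1)\,d\mathbb G\ge(t-1)\,\mathbb Q(r>e^t).
$$
Hence (5) holds with $\log M=2+\kappa/\zeta$. The preceding argument gives $n\le C(WD\log W+W\kappa n^{\alpha/d})$, which implies (2).

**Proof of (3).** Fix an architecture with parameter vector $\theta\in\mathbb R^W$, and put $B=Wn$. We divide the parameters into at most $B^{CW^2}$ classes on which $v$ has diameter at most $C\zeta$. Then $(\ast)$ gives $n\le CW^2\log(Wn)$, which implies (3).

*Step 1: polyhedral pieces.* Cut the first $d$ output coordinates along a grid of mesh $c\zeta h$ in $[0,1]$. This gives at most $B^C$ boxes, some unbounded. The masses of these boxes determine $v$ to within $\zeta$.

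A *piece* is the set of latent points with given on/off states of all hidden units and a given output box. There are at most $2^WB^C$ pieces. Each is defined by at most $W+2d$ affine inequalities, and $E\circ G$ is affine on it. All coefficients are polynomials in $\theta$ of degree at most $W$.

Classify $\theta$ by the signs of all minors of the augmented matrices of these inequalities. This decides which pieces have interior, and we discard the others. On the closure of a remaining piece, the potential $U(z)=|z|^2/2+E(G(z))$ has a unique minimizer $z_*$.

Refine the classification by the Karush–Kuhn–Tucker sign conditions for every linearly independent set of constraints. At least one such set certifies $z_*$. Within each class, $z_*$ and the gradient $g$ at $z_*$ of the quadratic expression for $U$ are then fixed rational functions of $\theta$.

*Step 2: truncation.* For $z_*+y$ in the closed piece, put
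$$
\bar U(y)=U(z_*+y)-U(z_*)=g\cdot y+|y|^2/2,
$$
and set $\bar U=\infty$ elsewhere. Optimality gives $g\cdot y\ge0$ on the piece, and convexity gives $\bar U(y/2)\le\bar U(y)/2$. Therefore
$$
\int_{\bar U>R}e^{-\bar U}\le e^{-R/2}\int e^{-\bar U/2}\le2^qe^{-R/2}\int e^{-\bar U}.
$$
Take $R=2q+2\log(1/\zeta)$. Restricting the piece by $g\cdot y\le R$ and $\|y\|_\infty\le R$ retains the set $\{\bar U\le R\}$. It thus loses at most a fraction $\zeta$ of the mass, and leaves a full-dimensional polytope with at most $CW$ constraints.

*Step 3: quadrature.* Refine again by the signs of the minors of these constraints. This fixes the face lattice of each polytope and a rational formula for each vertex. Subdivide the polytope barycentrically, using the average of the vertices of each face. There is one simplex for each complete flag of faces, hence at most $(CW)^q$ simplices.

On each simplex, $\bar U$ is $(R+qR^2)$-Lipschitz in the barycentric coordinates with the $\ell_1$ norm. Partition the standard simplex into at most $B^{CW}$ fixed parts of diameter at most $\zeta/(R+qR^2)$, and choose a node in each. This quadrature gives the unnormalized mass of every box, with relative error at most $C\zeta$, as a sum of positive terms
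$$
\tau_i(\theta)=a_i(\theta)\,e^{-b_i(\theta)}.
$$
Here $a_i$ is a constant multiple of the absolute value of a determinant, and $b_i$ is the value of $U$ at a node. In particular, $a_i^2$ and $b_i$ are rational functions. The total number of terms is $T\le B^{CW}$.

All rational functions so far have degree at most $B^{CW}$, and each of the three classifications uses at most $B^{CW}$ of them. By (F1), applied to numerators and denominators, we have created at most $B^{CW^2}$ classes.

*Step 4: relative masses.* Within a class, record all comparisons $\tau_i^2>t^2\tau_j^2$, with $t$ in a grid of mesh at most $\zeta/T$ in $[0,1]$ that includes $1$. These identify a largest term and determine every ratio to it within $\zeta/T$. They therefore determine the normalized box masses to within $C\zeta$ in $\ell_1$, and hence $v$ to within $C\zeta$.

To count the outcomes, introduce one more variable for the reciprocal of a common denominator of all the $a_i^2$ and $b_i$. These functions become polynomials of degree at most $B^{CW}$ in $p=W+1$ variables. Letting the new variable vary freely can only add outcomes.

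Pick one point for each outcome, and shift the comparison functions as described before Lemma 7. There are at most $B^{CW^2}$ sets of at most $p$ comparison functions. Each set involves at most $2p$ exponentials, so by (F2) its zero set has at most $B^{CW^2}$ components. Lemma 7 bounds the number of outcomes by $B^{CW^2}$, as required. ∎

### C.2 Proof of Proposition 4

Regard the comparison in each test as an additional final unit. For each test, each unit, and each assignment of on/off states to the earlier layers, the input to the unit is a polynomial in $\theta\in\mathbb R^W$ of degree at most $W$. List all these polynomials separately. Pick one $\theta$ for each joint outcome, and shift the polynomials as described before Lemma 7.

A *state* $\sigma$ assigns on or off to every unit in every test. It selects one polynomial per unit and test, and prescribes its sign. Two distinct states conflict on a common polynomial, namely one at the first layer where they differ in some test. It suffices to count the states whose strict sign conditions have a solution.

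Lemma 7 assigns to each such state a set $F$ of at most $W$ of its polynomials and a component of their zero set. We count the possible assignments.

- The polynomials in $F$ come from at most $W$ tests. These tests can be listed in at most $T^W$ ways.
- The restriction of $\sigma$ to the listed tests has a solution. Applying (F1) to each of the $D+1$ layers in turn leaves at most $W^{CWD}$ restrictions.
- Given the restriction, $F$ is chosen among at most $W(W+1)$ known polynomials, in at most $W^{CW}$ ways.
- By (F2) with $t=0$, the zero set of $F$ has at most $W^{CW}$ components.

Each assignment arises from at most $2^W$ states. Multiplying these bounds gives $T^WW^{CWD}$. ∎

**Shifting.** Suppose we are given finitely many smooth functions on $\mathbb R^p$ and finitely many points. Subtract a small positive constant from each function. At the given points, positive values stay positive and all other values become negative. For almost every choice of constants, no $p+1$ of the shifted functions have a common zero, because a smooth image of $\mathbb R^p$ in $\mathbb R^{p+1}$ has measure zero.

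**Lemma 7.** *Consider finitely many continuous functions on $\mathbb R^p$, no $p+1$ of which have a common zero. Let $\Sigma$ be a family of solvable systems of strict sign conditions on these functions, any two of which prescribe opposite signs to some function. Then each $\sigma\in\Sigma$ can be assigned a set $F$ of at most $p$ of its functions and a connected component $\Gamma$ of their common zero set, so that each pair $(F,\Gamma)$ is used at most $2^p$ times.*

*Proof.* Let $R_\sigma$ be the nonempty closed set obtained by making the inequalities of $\sigma$ weak. Choose a point of $R_\sigma$ at which the set $F$ of vanishing functions of $\sigma$ is maximal. Then $|F|\le p$. Let $\Gamma$ be the component of the zero set of $F$ through this point, with $\Gamma=\mathbb R^p$ if $F$ is empty.

By maximality, all other inequalities of $\sigma$ are strict on $\Gamma\cap R_\sigma$. This set is therefore both open and closed in $\Gamma$, so $\Gamma\subset R_\sigma$.

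Now fix a point of $\Gamma$. Every system assigned to $(F,\Gamma)$ holds weakly there. Two such systems can conflict only on functions that vanish at this point, and there are at most $p$ of these. Their sign prescriptions thus define pairwise disjoint subcubes of a cube of dimension at most $p$, so there are at most $2^p$ such systems. ∎
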